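# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR SEQUENTIAL REPRODUCTIVE PLANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential reproductive plan selects strategies at random and revises their probabilities in the light of the payoffs received. Martin (1973) proved that over a finite restricted deterministic arena, the plans of class SR1 converge with probability 1 to the asymptotically optimal strategies. Her proof first establishes that every strategy is selected infinitely often.

We give a proof that does not need this step. Its only probabilistic ingredient is that an event can happen for the $n$th time at most once. The arena need not be restricted. Martin's theorem on infinite loss, and the fact that every strategy is selected infinitely often, both follow from convergence.

For two strategies with random payoffs, we prove directly that SR1 plans do not converge. We also show that the plans based on sample means, which were reported not to converge, do converge to the better strategy.

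## CHAPTER 1

## INTRODUCTION

In a genetic adaptive scheme, the more valuable members of a population are copied more often. Holland (1970) modeled this part of the scheme by a reproductive plan, in which each strategy carries a weight that is repeatedly multiplied by a function of payoff. Two questions arise. Does the plan come to prefer the good strategies, and how much does it lose on the way?

Martin (1973) answered both for deterministic payoffs. Her main result, Theorem 3.21, states that SR1 plans converge, and her Theorem 3.16 states that their loss is nevertheless infinite. Both rest on a theory of limiting sets. She proves a criterion that excludes such sets, verifies it by computing the increments of the selection probabilities, and concludes that every strategy is selected infinitely often. We know of no later proof of the two theorems.

Related processes occur in several fields. With random payoffs the plan is a form of the beta model of Luce (1959), analyzed by Lamperti and Suppes (1960) and Norman (1970). With deterministic payoffs it eventually becomes a generalized Pólya urn. One could therefore replace the limiting sets by Rubin's embedding of the urn in continuous time; see Davis (1990) and Section 2 of Gottfried and Grosskinsky (2023). For gradient bandit algorithms, Mei et al. (2024) treat separately the actions sampled finitely and infinitely often, using the conditional Borel–Cantelli lemma of Lévy (1937).

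Here we use the same division into cases to remove the first stage of Martin's proof altogether. The probability of a poor strategy tends to zero in either case, so we never have to decide which case holds. Lemma 2.3 is a weak form of Lévy's lemma, and we prove it in full. The rescaling of the weights and their comparison with the losses are Martin's ideas. None of her results is assumed.

## CHAPTER 2

## REPRODUCTIVE PLANS

This chapter describes the plans and proves the one fact about probability that the main theorem requires.

**Definition 2.1:** A finite *problem basis* consists of a finite set $S$ of strategies and, for each $s\in S$, payoffs $x_s(1),x_s(2),\dots$ in a fixed bounded interval $[r_1,r_2]$. The $n$th use of $s$ pays $x_s(n)$, which Martin writes $\mu(A_s(n))$. We put
$$\mu_n^*=\max_{s\in S}E[x_s(n)].$$
The basis is *deterministic* if the payoffs are constants. It is *pure* if they are independent and, for each $s$, identically distributed with nonzero variance.

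**Definition 2.2:** Fix $\Theta>0$, $k_2>0$, and $k_1$ with $r_1+k_1>0$. (Martin works with payoffs satisfying $x+k_1\ge1$, a special case.) An *SR1 plan* performs the following steps at each time $t=1,2,\dots$, where $N$ is the number of strategies tried so far.

1. If $N<|S|$, then with probability $(N+1)^{-(1+\Theta)}$ it selects an untried strategy and gives it the weight $(N+1)^{-(1+\Theta)}$. The rule for choosing among untried strategies will not matter.
2. If no new strategy was selected, it selects a tried one with probability proportional to its weight.
3. If this is the $n$th use of the selected strategy $s$, it sets $v=x_s(n)$. An *SR1a* sets $v^*=\mu_n^*$, and an *SR1b* sets $v^*=\max(\mu_n^*,v)$.
4. It multiplies the weight of $s$ by $(v+k_1)^{k_2}$ and all other weights by $(v^*+k_1)^{k_2}$.

Let $P_{s,t}$ be the conditional probability, given the past, that $s$ is selected at time $t$. The plan *converges to* $H\subseteq S$ if $\sum_{s\in H}P_{s,t}\to1$.

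**Lemma 2.3:** Let $F_t$ be an event determined by the first $t$ steps, and let $p_t$ be its conditional probability given the first $t-1$ steps. With probability 1, if only finitely many $F_t$ occur, then $p_t\to0$.

**Proof:** Let $B_{n,t}$ be the event that exactly $n$ of $F_1,\dots,F_{t-1}$ occur. There is at most one $(n+1)$st occurrence, so
$$E\Big[\sum_t p_t\,1_{B_{n,t}}\Big]=\sum_t\Pr(B_{n,t}\cap F_t)\le1 .$$
Hence, with probability 1, the sum in brackets is finite for every $n$. If exactly $n$ of the events occur in all, then $B_{n,t}$ holds for all large $t$, and so $p_t\to0$. ∎

**Corollary 2.4:** With probability 1 there is a first time $T<\infty$ by which every strategy has been tried.

**Proof:** A new strategy is selected at most $|S|$ times, so the probability of selecting one tends to 0. That probability is at least $|S|^{-(1+\Theta)}$ while an untried strategy remains. ∎

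After time $T$ only the ratios of the weights matter. We may therefore divide all weights by $(v^*+k_1)^{k_2}$ at each later step, so that only the selected weight changes. Let $W_{s,t}$ be the resulting weight of $s$ just before time $t$, and let $\varphi(x)=k_2\ln(x+k_1)$.

**Equation 2.5:** For $t>T$,
$$P_{s,t}=\frac{W_{s,t}}{\sum_{h\in S}W_{h,t}},\qquad
\ln W_{s,t}-\ln W_{s,t+1}=\begin{cases}\varphi(v^*)-\varphi(v)&\text{if $s$ is selected,}\\ 0&\text{otherwise.}\end{cases}$$

On $[r_1,r_2]$ the slope of $\varphi$ lies between the positive constants $\alpha=k_2/(r_2+k_1)$ and $\beta=k_2/(r_1+k_1)$.

## CHAPTER 3

## DETERMINISTIC PROBLEM BASES

We now take the basis to be deterministic. Then $v\le\mu_n^*$ at every step, and the plans SR1a and SR1b coincide.

**Definition 3.1:** A strategy $s$ is *asymptotically optimal* if
$$\sum_{n=1}^\infty\big(\mu_n^*-x_s(n)\big)<\infty .$$
The set of such strategies is the *arena set* $S_E$. We call the basis an *arena* if $S_E$ is not empty. (Martin also requires that $S_E$ have positive initial probability. We do not need this.)

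**Definition 3.2:** The *accumulated actual loss* $D_s$ is the sum of $v^*-v$ over the times at which $s$ is selected.

Thus $D_s$ is the whole series in Definition 3.1 if $s$ is selected infinitely often, and a partial sum of it otherwise. The next lemma concerns a single run of the plan and uses no probability theory.

**Lemma 3.3:** On any run over an arena with $T<\infty$, each $P_{s,t}$ has a limit. The limit is 0 if and only if $D_s=\infty$.

**Proof:** By Equation 2.5, each use of $s$ after time $T$ lowers $\ln W_{s,t}$ by an amount between $\alpha(v^*-v)$ and $\beta(v^*-v)$. So $W_{s,t}$ decreases to a limit, which is 0 exactly when $D_s=\infty$. A member of $S_E$ has finite loss, so the sum of the weights has a positive limit. Dividing by this sum gives the result. ∎

We can now prove the main theorem. It contains Martin's Theorem 3.21, which asserts convergence to a subset of $S_E$ when the arena is restricted in the sense of Definition 3.5 below.

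**Theorem 3.4:** With probability 1, an SR1 plan over a finite deterministic arena satisfies
$$\lim_{t\to\infty}\sum_{s\in S_E}P_{s,t}=1,$$
and $\lim_t P_{s,t}>0$ for every $s\in S_E$.

**Proof:** By Corollary 2.4 we may assume $T<\infty$. Let $s\notin S_E$. If $s$ is selected finitely often, then $P_{s,t}\to0$ by Lemma 2.3. If it is selected infinitely often, then $D_s=\infty$, and $P_{s,t}\to0$ by Lemma 3.3. Since $S$ is finite, the first assertion follows. For $s\in S_E$ we have $D_s<\infty$, so Lemma 3.3 gives the second. ∎

The main proof is complete. We next deduce Martin's Theorem 3.16.

**Definition 3.5:** An arena is *restricted* if, for all large $t$, no scheme for selecting strategies can receive more than $\mu_t^*$ at time $t$. Writing $v_t,v_t^*$ for the values of $v,v^*$ at time $t$, the *loss* of the plan is
$$D=\sum_{t=1}^\infty\Big[(\mu_t^*-v_t)+(|S|-1)(\mu_t^*-v_t^*)\Big].$$

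**Theorem 3.6:** Let an SR1 plan operate over a finite deterministic arena with $S_E\ne S$. With probability 1, $D_s=\infty$ for every $s\notin S_E$. If the arena is restricted, then also $D=\infty$.

**Proof:** For $s\notin S_E$, Theorem 3.4 gives $P_{s,t}\to0$, so $D_s=\infty$ by Lemma 3.3.

Since $|S|\ge2$, a scheme can make its $n$th use of any given strategy at any time $t\ge n$. In a restricted arena, therefore, $\mu_n^*\le\mu_t^*$ for all $n\le t$ once $t$ is large. Then $v_t^*\le\mu_t^*$, and the $t$th term of $D$ is at least $v_t^*-v_t$. Finally, $\sum_t(v_t^*-v_t)=\sum_sD_s=\infty$. ∎

The statement from which Martin derives both theorems is now a consequence. With probability 1, a strategy outside $S_E$ is selected infinitely often because its loss is infinite. A strategy in $S_E$ is selected infinitely often by Lemma 2.3, because its probability does not tend to 0.

## CHAPTER 4

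## PURE PROBLEM BASES

This chapter is not needed for the main theorem. It treats Martin's three nonconvergence statements in their original setting, a pure basis with $S=\{1,2\}$ and mean payoffs $\rho_1\ge\rho_2$. Here $\mu_n^*=\rho_1$ for all $n$.

### Section I: Plans Using the Last Payoff

The following result comprises Martin's Theorems 4.28 and 4.29. She obtains them by extending a theorem of Norman (1970) to increments of mean zero. Strict concavity of $\varphi$ excludes that case, and a standard drift argument of the kind used by Foster (1953) then suffices.

**Theorem 4.1:** For an SR1a or SR1b plan, $\limsup P_{1,t}=1$ and $\liminf P_{1,t}=0$ with probability 1.

**Proof:** Let $\xi_i$ denote $\varphi(v^*)-\varphi(v)$ at a use of strategy $i$. Then $|\xi_i|\le B=\beta(r_2-r_1)$. Since $v^*\ge\rho_i$ and $v$ is not constant, Jensen's inequality gives
$$m_i=E[\xi_i]\ge\varphi(\rho_i)-E[\varphi(v)]>0 .$$
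We use only these properties, which are symmetric in the two strategies. It is therefore enough to show that $L_t=\ln(P_{1,t}/P_{2,t})$, $t>T$, is unbounded above. This Markov chain moves by $\xi_2$ with probability $P_{2,t}=1/(1+e^{L_t})$, and otherwise by $-\xi_1$.

Choose $a$ so that the mean step is at least $m_2/2$ whenever $L_t\le a$. Starting from $x\le a$, let $\tau$ be the number of steps needed to exceed $a$. The stopped chain never exceeds $a+B$, so for every $n$
$$(m_2/2)\,E[\min(\tau,n)]\le a+B-x .$$
Hence $\tau<\infty$ a.s., and the chain is above $a$ infinitely often.

Fix $b>a$ and an integer $r>(b-a)/m_2$. While $L_t\le b$, a step of at least $m_2$ has probability at least $\eta=\Pr(\xi_2\ge m_2)/(1+e^b)>0$. So from any point above $a$, the chain exceeds $b$ within $r$ steps with probability at least $\eta^r$. It makes infinitely many nonoverlapping attempts of this kind, and the first $n$ all fail with probability at most $(1-\eta^r)^n$. Thus it a.s. exceeds every integer $b>a$. ∎

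### Section II: Plans Using the Sample Mean

**Definition 4.2:** The plans *SR3A* and *SR3B* are obtained from SR1a and SR1b by taking $v$ in step 3 to be the sample mean $\lambda_{s,n}=(x_s(1)+\dots+x_s(n))/n$.

The results of Chapter 2 apply to these plans without change. Martin's Theorem 4.31 asserts that they oscillate as in Theorem 4.1. Her argument carries over conclusions from the case of identically distributed steps. But the steps caused by the better strategy now shrink to zero, and the assertion is false whenever the means differ. We show this by summing a drift inequality, in the manner of Robbins and Siegmund (1971).

**Theorem 4.3:** If $\rho_1>\rho_2$, then for an SR3A or SR3B plan $P_{1,t}\to1$ with probability 1.

**Proof:** The payoffs are bounded, so $E[(\lambda_{i,n}-\rho_i)^4]=O(n^{-2})$. Hence $\sum_n(\lambda_{i,n}-\rho_i)^4<\infty$ a.s. for $i=1,2$. Draw all payoffs in advance and condition on sequences with this property.

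For $t>T$ let $R_t=P_{2,t}/P_{1,t}$. By Equation 2.5, the $n$th use of strategy 1 multiplies $R_t^3$ by at most $1+u_n$, where
$$u_n=e^{3\beta|\lambda_{1,n}-\rho_1|}-1,\qquad \sum_nu_n^4<\infty .$$
Since $\lambda_{2,n}\to\rho_2<\rho_1$, there are $M$ and $c>0$ such that each use of strategy 2 after the $M$th multiplies $R_t^3$ by at most $1-2c$.

If strategy 2 is used fewer than $M$ times in all, Lemma 2.3 gives the result. It remains to prove it conditionally on any finite history, ending at a time $t_0-1\ge T$, that contains at least $M$ uses of strategy 2. There are only countably many such histories.

Let $n(t)-1$ be the number of uses of strategy 1 before time $t$. For $t\ge t_0$, since $P_{2,t}=P_{1,t}R_t$,
$$\begin{aligned}
E[R_{t+1}^3-R_t^3\mid\text{past}]&\le P_{1,t}R_t^3\,(u_{n(t)}-cR_t)-cP_{1,t}R_t^4\\
&\le c^{-3}P_{1,t}\,u_{n(t)}^4-cP_{2,t}^4 .
\end{aligned}$$
The second line holds because the first term is positive only when $R_t<u_{n(t)}/c$, and because $P_{1,t}R_t^4\ge P_{2,t}^4$.

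Strategy 1 has at most one $n$th use, so $E\sum_tP_{1,t}u_{n(t)}^4\le\sum_nu_n^4$. Taking expectations, summing over $t$, and using $R_t\ge0$, we obtain
$$c\,E\sum_{t\ge t_0}P_{2,t}^4\le R_{t_0}^3+c^{-3}\sum_nu_n^4<\infty .$$
Therefore $P_{2,t}\to0$ a.s. ∎

## CHAPTER 5

## CONCLUSIONS

Theorem 3.4 establishes the convergence of SR1 plans over every finite deterministic arena. The proof uses a counting bound and the bounds on the slope of the logarithm. It dispenses with limiting sets and the criterion for excluding them (Martin's 3.12 and 3.13), with the increment calculations (her 2.14 and 3.14), and with prior knowledge that every strategy recurs (her 3.15). It also needs no theorem on infinite products, martingale convergence, or embedding in continuous time. Infinite loss follows by reading Lemma 3.3 in the other direction.

For two strategies in a pure basis, Theorem 4.1 recovers the nonconvergence of SR1 plans without the theory of additive learning models. Theorem 4.3 shows that replacing the last payoff by the sample mean restores convergence when the means differ, contrary to Martin's Theorem 4.31. We have not treated SR3 plans with equal means, or pure bases with more than two strategies.
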